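\documentclass{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,booktabs}
\newcommand{\E}{\mathbb{E}}
\newcommand{\law}{\operatorname{law}}

\title{Optimal Approximation of the Convex Closure of Supermodular Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
The convex closure is the tightest convex extension of a set function, and the benchmark for tractable extensions such as margin rescaling. For a supermodular function $-f$ with $f$ non-negative and increasing, it can be approximated within $e/(e-1)$. We determine its approximability without monotonicity: on $n$ elements, the optimal factor is $(1+o(1))\log_4 n$. The upper bound is attained by one explicit distribution with the prescribed marginals, which works for all non-negative submodular $f$ at once. The lower bound holds against $2^{n^{o(1)}}$ value queries, and also for functions given by circuits unless $\mathrm{NP}=\mathrm{RP}$. We further construct cutting planes that are within $O(\log n)$ of the closure, whereas slack rescaling, margin rescaling and the classical modular bounds can all be off by $\Omega(\sqrt n)$. As a consequence, $\Theta(\log n)$ is the optimal factor for submodular maximization under arbitrary linear constraints on the marginals. It is also optimal for maximizing a submodular plus a modular function with no loss in the modular part.
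\end{abstract}

\section{Introduction}

Convex extensions of supermodular functions serve as loss surrogates in structured prediction and as LP relaxations for submodular maximization. Blaschko \cite{blaschko} ordered several of them, including slack and margin rescaling, by their distance to the convex closure, and observed an apparent conflict between tightness and tractability. This raises a quantitative question: how close to the closure can an efficient computation of any kind get? The closure is also the extreme expected cost over all distributions with given marginals, so the same question arises in distributionally robust optimization \cite{adsy} and multimarginal optimal transport \cite{ab}.

In this work, we answer the question for supermodular functions $-f$ with $f\ge0$, the usual normalization in submodular maximization. For every vector of marginals we construct a distribution, independent of $f$, whose expected value is within $\log_4n+O(\sqrt{\log n})$ of the best possible (Theorem~\ref{thm:coupling}). Its main component draws one heavy-tailed scale and then perturbs the nearest vertex of the cube independently at that scale. The analysis rests on a decoupling inequality with the sharp constant $1/\ln4$ (Proposition~\ref{prop:decouple}). A related argument gives new cutting planes (Theorem~\ref{thm:cuts}), with which the closure can be optimized over any polytope within $O(\log n)$ (Corollary~\ref{cor:lp}). Finally, no efficient algorithm improves on $\log_4n$, even in the leading constant (Theorems~\ref{thm:query} and~\ref{thm:np}). Figure~\ref{fig:main} collects these results.

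\begin{figure}[t]
\centering\small
\begin{tabular}{l@{\quad}l@{\quad}l}
\toprule
Task & Upper bound & Lower bound\\
\midrule
Evaluate the closure, value oracle & $\log_4n+O(\sqrt{\log n})$ & $\log_4n-O(\log\log n)$\\
Evaluate the closure, circuit & $\log_4n+O(\sqrt{\log n})$ & $(1-\varepsilon)\log_4n$\\
Sample with given marginals & $\log_4n+O(\sqrt{\log n})$ & $\log_4n-O(\log\log n)$\\
Sample with marginals in a polytope & $O(\log n)$ & $\log_4n-O(\log\log n)$\\
Maximize submodular plus modular & $O(\log n)$ & $\log_4n-O(\log\log n)$\\
\bottomrule
\end{tabular}
\caption{Approximation factors proved in this paper. The lower bound for circuits assumes $\mathrm{NP}\ne\mathrm{RP}$. The others hold for polynomially many value queries.}\label{fig:main}
\end{figure}

For increasing $f$, independent sampling is within $e/(e-1)$ of the closure \cite{ccpv,adsy}, and a better approximation is NP-hard \cite{bb}; see \cite{dughmi,ib} for background. Without monotonicity, this \emph{correlation gap} is unbounded already on two elements. Rubinstein and Singla \cite{rs} and Chekuri and Livanos \cite{cl} recover constant factors by allowing elements to be discarded, or by keeping the marginals away from $1$. For exact and arbitrary marginals, we know of no earlier polylogarithmic upper bound or superconstant lower bound. The dual problem is to find $S$ with $f(S)+m(S)\ge\alpha f(O)+\beta m(O)$ for all $O$, where $m$ is modular. This is loss augmented inference for a submodular loss. With $\beta=1$, a constant $\alpha$ is achievable if $f$ is increasing \cite{svw} or $m$ has one sign \cite{bf,qi}. For general $m$, the guarantees of Bodek and Feldman \cite{bf} and Qi \cite{qi} have $\alpha\to0$ as $\beta\to1$. Our results show that the optimal value at $\beta=1$ is $\alpha=\Theta(1/\log n)$. We set up notation in Section~\ref{sec:prelim}, prove the upper bounds in Section~\ref{sec:upper}, and prove the lower bounds in Section~\ref{sec:lower}. Borrowed techniques are credited where they are used.

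\section{Mathematical Preliminaries}\label{sec:prelim}

Let $V$ have $n\ge2$ elements. For a set function $f$ write $f(D\mid C)=f(C\cup D)-f(C)$, and let $(a)_+=\max(a,0)$. The function is submodular if $f(j\mid C)\ge f(j\mid C')$ whenever $C\subseteq C'$ and $j\notin C'$. We denote the non-negative submodular functions by $\mathcal S_+$. We do not require $f(\emptyset)=0$.

\begin{definition}[Closure]
A \emph{coupling} of $x\in[0,1]^V$ is a distribution of a set $S\subseteq V$ with $\Pr[i\in S]=x_i$ for all $i$. We write $f^+(x)$ for the maximum of $\E f(S)$ over all couplings of $x$. Thus $-f^+$ is the convex closure of $-f$.
\end{definition}

\begin{definition}[Approximation]
An algorithm approximates the closure within $\gamma\ge1$ if, for all $f\in\mathcal S_+$ and rational $x$, it returns a number in $[f^+(x)/\gamma,\,f^+(x)]$ with probability at least $2/3$.
\end{definition}

\subsection{LP relaxations}

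A \emph{cut} is an affine function $\ell$ with $\ell(\mathbf 1_S)\ge f(S)$ for all $S$. Every cut satisfies $\ell\ge f^+$ on the cube, and a finite family of cuts defines an LP relaxation. The classical cuts \cite{nwf} give
\begin{align*}
J_1f(x)&=\min_{S}\ f(S)+\sum_{j\notin S}x_jf(j\mid S)-\sum_{j\in S}(1-x_j)f(j\mid V\setminus j),\\
J_2f(x)&=\min_{S}\ f(S)+\sum_{j\notin S}x_jf(j\mid\emptyset)-\sum_{j\in S}(1-x_j)f(j\mid S\setminus j).
\end{align*}
It is shown in \cite{blaschko} that $J_2$ is at least as tight as slack and margin rescaling. The next example therefore applies to all four extensions.

\begin{proposition}
There are $f\in\mathcal S_+$ and $x$ with $\min(J_1f(x),J_2f(x))\ge\Omega(\sqrt n)f^+(x)$.
\end{proposition}
\begin{proof}
On $4r^2$ elements take $f_1(S)=\min(|S|,1)+\min(|S|,r^2)/r$ and $x_j=1/(4r)$, so that $f_1^+(x)\le2$. Consider the expression minimized in $J_2$. If $|S|>r^2$, its last sum vanishes and $f_1(S)\ge r$. Otherwise its last sum is at most $f_1(S)$ and its first sum is at least $3r/4$. Hence $J_2f_1(x)\ge3r/4$. Complementing both the argument and $x$ exchanges $J_1$ and $J_2$. Both operators and the closure are additive over disjoint ground sets. The sum of $f_1$ and a complemented copy therefore has closure at most $4$ and $J_1,J_2\ge3r/4$.
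\qed\end{proof}

\subsection{Flips and interaction}

\begin{definition}[Flips]
Given $x$, define the two \emph{sides} $U=\{i:x_i>1/2\}$ and $L=V\setminus U$, and put
\[
z_i=\min(x_i,1-x_i),\qquad h(C)=f(U\triangle C).
\]
We identify couplings of $x$ with couplings of $z$ through $S=U\triangle C$.
\end{definition}

Flipping inserts elements of $L$ and deletes elements of $U$. Submodularity of $f$ is therefore equivalent to the following two properties.
\begin{itemize}
\item[(P1)] $h(j\mid C)$ does not increase when another element of the side of $j$ is added to $C$. That is, $h$ is submodular on each side when the other is fixed.
\item[(P2)] $h(j\mid C)$ does not decrease when an element of the opposite side is added to $C$.
\end{itemize}
By telescoping, (P2) also holds for $h(D\mid C)$ when $D$ lies in one side.

\begin{definition}[Interaction]
For $A\subseteq L$, $B\subseteq U$ and $C\subseteq V$, let
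\[
I(A,B\mid C)=h(C\cup A\cup B)-h(C\cup A)-h(C\cup B)+h(C),
\]
and let $I(A,B)=I(A,B\mid\emptyset)$.
\end{definition}

\begin{lemma}\label{lem:I}
$I(A,B\mid C)$ is non-negative and non-decreasing in $A$ and in $B$. For $A'\subseteq L$,
\begin{equation}\label{eq:step}
I(A,B\mid C)\le I(A',B\mid C)+I(A,B\mid C\cup A'),
\end{equation}
and symmetrically for $B'\subseteq U$. Moreover, $I(A,B)\le h(A\cup B)+h(\emptyset)$.
\end{lemma}
\begin{proof}
Non-negativity is (P2). The right side of \eqref{eq:step} equals $I(A\cup A',B\mid C)$. This identity gives monotonicity, and monotonicity gives \eqref{eq:step}. The last claim holds because $h\ge0$.
\qed\end{proof}

\begin{lemma}[Completion]\label{lem:complete}
Let $\nu$ be a measure on subsets of $V$ with total mass $|\nu|\le R/2$ and $\nu_i:=\nu\{C:i\in C\}\le Rz_i$ for all $i$. There is a coupling $\mathcal D$ of $z$, determined by $\nu$, $R$ and $z$, with $\int h\,d\nu\le R\,\E_{\mathcal D}h$ for all $h\ge0$.
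\end{lemma}
\begin{proof}
Let $a=1-|\nu|/R\ge1/2$. Add to $\nu/R$ the product distribution with marginals $(z_i-\nu_i/R)/a$, with weight $a$. These marginals lie in $[0,1]$ because $z_i\le1/2$.
\qed\end{proof}

\section{Couplings and cutting planes}\label{sec:upper}

Throughout this section, a set $O$ has parts $A=O\cap L$ and $B=O\cap U$, and a set $O'$ has parts $A'$ and $B'$. We have
\begin{equation}\label{eq:split}
h(O)=h(A)+h(B)-h(\emptyset)+I(A,B).
\end{equation}
Independent sampling captures $h(A)$ and $h(B)$ up to a constant. The difficulty is the interaction, which rewards correlation between the two sides.

\subsection{Decoupling}

We replace one correlated pair $(A,B)$ by independent unions of many samples. Delaying the rare samples will make the final factor depend on $n$ only.

\begin{definition}[Arrival processes]
Let $\mu$ be a coupling of $z$, and give each set $O$ a delay $\tau(O)\ge0$. Each $O$ arrives according to an independent Poisson process of rate $\mu(O)$ on $[\tau(O),\infty)$. Let $Y_s$ be the union of the parts $A$ of all arrivals up to time $s$. In an independent copy of the experiment, let $Z_t$ be the union of the parts $B$ up to time $t$. Put
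\[
\Phi(s,t)=\E I(Y_s,Z_t),\qquad\Psi=\int_0^\infty\Phi(t,t)\,\frac{dt}{t^2}.
\]
\end{definition}
The integral is finite because $\Phi(t,t)=O(\min(t^2,1))$.

\begin{proposition}[Decoupling inequality]\label{prop:decouple}
If all delays are zero, then
\[
\E_\mu I(A,B)\le\Psi/\ln4 .
\]
If $\E_\mu\tau\le K^{-2}$ for some $K\ge3$, then
\[
\E_\mu I(A,B)\le c_K\Psi,\qquad c_K=\frac1{2\ln(2-2/K)}+\frac8{\ln K}.
\]
\end{proposition}
\begin{proof}
Let $\mu_s$ be the restriction of $\mu$ to $\{\tau\le s\}$. For any set function $\varphi$, the map $s\mapsto\E\varphi(Y_s)$ is continuous and piecewise smooth, with derivative $\sum_O\mu_s(O)\E\varphi(A\mid Y_s)$. Hence
\[
\rho(s,t):=\partial_s\partial_t\Phi=\sum_{O,O'}\mu_s(O)\mu_t(O')\,\E I(A,B'\mid Y_s\cup Z_t)\ge0 .
\]
Since $\Phi$ vanishes on both axes, the substitution $(s,t)=(pr,(1-p)r)$ gives
\begin{equation}\label{eq:polar}
\Psi=\iint\frac{\rho(s,t)}{\max(s,t)}\,ds\,dt=\int_0^1\frac{\Gamma(p)\,dp}{\max(p,1-p)},
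\end{equation}
where $\Gamma(p)=\int_0^\infty\rho(pr,(1-p)r)\,dr$.

\emph{Moving along a ray.} For $O$ in the support of $\mu$, let $w_O(s,t)=\E I(A,B\mid Y_s\cup Z_t)$. This tends to $0$ as $s\to\infty$, since eventually $A\subseteq Y_s$. By \eqref{eq:step},
\[
-\partial_sw_O\le\sum_{O'}\mu_s(O')\,\E I(A',B\mid Y_s\cup Z_t).
\]
Multiply by $\mu(O)$ and sum over any family of sets $O$ with $\tau(O)\le\min(s,t)$. The result is at most $\rho(s,t)$. The same holds for $-\partial_tw_O$, and hence for the convex combination $-\frac{d}{dr}w_O(pr,(1-p)r)$. So for $0<p<1$ and any starting radii $T=T(O)\ge\tau(O)/\min(p,1-p)$, integration in $r$ yields
\begin{equation}\label{eq:ray}
\E_\mu\, w_O\bigl(pT,(1-p)T\bigr)\le\Gamma(p).
\end{equation}
Without delays take $T=0$. The left side is then $\E_\mu I(A,B)$, and the first claim follows from \eqref{eq:polar} and $\int_0^1dp/\max(p,1-p)=\ln4$.

\emph{Reaching the starting radius.} With delays, fix $p\in[1/K,1-1/K]$ and $u\in[0,1)$. Let $T(O)$ be the point of the grid $\{K^{g+u}:g\in\mathbb Z\}$ in $[K\tau(O),K^2\tau(O))$, or $0$ if $\tau(O)=0$. Two applications of \eqref{eq:step} give
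\[
I(A,B)\le I(Y,B)+I(A,Z\mid Y)+I(A,B\mid Y\cup Z).
\]
Also $I(A,Z\mid Y)=I(A\cup Y,Z)-I(Y,Z)\le I(A\cup Y,Z)$. Taking $Y=Y_{pT}$ and $Z=Z_{(1-p)T}$ and using monotonicity,
\begin{equation}\label{eq:jump}
I(A,B)\le w_O\bigl(pT,(1-p)T\bigr)+\E I(A\cup Y_T,Z_T)+\E I(Y_T,B\cup Z_T).
\end{equation}
The last two terms vanish if $T=0$.

Fix a grid point $T$, and let $m_T$ be the probability that $T(O)=T$. Then $m_TT\le K^2\E_\mu\tau\le1$. Some such $O$ arrives during $(T,2T]$ with probability $1-e^{-m_TT}\ge m_TT/2$. The first one has law $\mu(\,\cdot\mid T(O)=T)$ and is independent of $(Y_T,Z_T)$. By monotonicity,
\[
\Phi(2T,2T)\ge\frac T2\sum_{O:\,T(O)=T}\mu(O)\,\E I(A\cup Y_T,Z_T),
\]
and likewise on the other side. With \eqref{eq:ray} and \eqref{eq:jump} this gives
\[
\E_\mu I(A,B)\le\Gamma(p)+4\sum_T\Phi(2T,2T)/T .
\]
Averaging over $u$ turns the last term into $8\Psi/\ln K$. Finally, integrate against $dp/\max(p,1-p)$ over $[1/K,1-1/K]$. The total weight is $2\ln(2-2/K)$, so \eqref{eq:polar} gives the claim.
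\qed\end{proof}

\begin{remark}
The constant $1/\ln4$ is attained by a single directed edge. If $h(C)$ indicates that $C$ contains both $i\in L$ and $j\in U$, and $\mu$ flips them together with probability $\delta$, then $\E_\mu I=\delta$ and $\Psi=\int_0^\infty(1-e^{-\delta t})^2t^{-2}dt=\delta\ln4$.
\end{remark}

\subsection{A universal coupling}

Let $X_{s,t}$ contain each $i\in L$ with probability $1-e^{-sz_i}$ and each $i\in U$ with probability $1-e^{-tz_i}$, independently. Write $\bar Y_s,\bar Z_t$ for the arrival processes without delays. The next lemma removes the dependence on $\mu$. It is a variant of the Poisson clock argument of \cite{ccpv}.

\begin{lemma}\label{lem:indep}
For every $W\subseteq V$, $\ \E h((\bar Y_s\cup\bar Z_t)\cap W)\le\E h(X_{s,t}\cap W)$.
\end{lemma}
\begin{proof}
Let $\varphi$ be submodular on $L$, and let $C_u=\bar Y_u\cup X_{s-u,0}$ with independent parts. Then
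\[
\frac d{du}\E\varphi(C_u)=\E\Bigl[\sum_O\mu(O)\varphi(A\mid C_u)-\sum_{i\in L}z_i\varphi(i\mid C_u)\Bigr]\le0,
\]
because $\varphi(A\mid C)\le\sum_{i\in A}\varphi(i\mid C)$. Thus $\E\varphi(\bar Y_s)\le\E\varphi(X_{s,0})$. By (P1), this applies to $h(\,\cdot\cap W)$ on each side in turn.
\qed\end{proof}

\begin{theorem}\label{thm:coupling}
Every $x\in[0,1]^V$ has an explicit coupling $\mathcal D_x$, a mixture of product distributions, such that
\[
f^+(x)\le\bigl(\log_4n+O(\sqrt{\log n})\bigr)\,\E_{\mathcal D_x}f\qquad\text{for all }f\in\mathcal S_+ .
\]
For $x\in[\delta,1-\delta]^V$ there is also such a coupling with factor $\log_4(1/\delta)+O(1)$, regardless of $n$.
\end{theorem}
\begin{proof}
Elements with $z_i=0$ are never flipped and may be ignored. Put
\[
K=3e^{\sqrt{\ln n}},\qquad\varepsilon=K^{-2},\qquad\tau_i=\frac{\varepsilon}{nz_i},\qquad V_t=\{i:\tau_i\le t\}.
\]
Let $\mu$ attain $f^+(x)$, and use the delays $\tau(O)=\max_{i\in O}\tau_i$, with $\tau(\emptyset)=0$. Then $\E_\mu\tau\le\sum_iz_i\tau_i\le\varepsilon$, and $Y_t\cup Z_t\subseteq V_t$.

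A delayed process is an undelayed one conditioned on no $O$ arriving before $\tau(O)$. This event has probability at least $e^{-\varepsilon}$. As $h\ge0$, Lemmas~\ref{lem:I} and~\ref{lem:indep} give
\[
\Phi(t,t)\le h(\emptyset)+e^{2\varepsilon}\,\E h(X_{t,t}\cap V_t).
\]
We use this for $t\ge1$. For $t\le1$ and $k\ge1$, the Poisson probability $e^{-t}t^k/k!$ is at most $et$ times its value at $t=1$. Since $I$ vanishes when either argument is empty,
\[
\Phi(t,t)\le\E I(\bar Y_t,\bar Z_t)\le e^2t^2\,\E I(\bar Y_1,\bar Z_1)\le e^2t^2\bigl(h(\emptyset)+\E h(X_{1,1})\bigr).
\]
An undelayed process has exactly one arrival by time $1$ with probability $1/e$. So $\E_\mu h(A)\le e\,\E h(\bar Y_1)\le e\,\E h(X_{1,0})$, and likewise for $B$.

By \eqref{eq:split} and Proposition~\ref{prop:decouple}, we obtain $f^+(x)\le\int h\,d\nu$ for
\begin{align*}
\nu={}&c_Ke^{2\varepsilon}\int_1^\infty\law(X_{t,t}\cap V_t)\,\frac{dt}{t^2}+c_Ke^2\law(X_{1,1})\\
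&+e\law(X_{1,0})+e\law(X_{0,1})+c_K(1+e^2)\law(\emptyset).
\end{align*}
This measure depends only on $x$ and has mass $O(1)$. We have
\[
\int_{\tau_i}^\infty\min(1,tz_i)\,\frac{dt}{t^2}=z_i\bigl(1+\ln(n/\varepsilon)\bigr),\qquad c_Ke^{2\varepsilon}=\frac1{\ln4}+O\Bigl(\frac1{\sqrt{\log n}}\Bigr).
\]
Hence $\nu_i\le z_i(\log_4n+O(\sqrt{\log n}))$, and Lemma~\ref{lem:complete} provides $\mathcal D_x$.

For the second claim use no delays. Then $V_t=V$, the constants $c_K$ and $e^{2\varepsilon}$ become $1/\ln4$ and $1$, and $\int_1^\infty\min(1,tz_i)t^{-2}dt\le z_i(1+\ln(1/\delta))$.
\qed\end{proof}

\begin{corollary}
The closure can be approximated within $\log_4n+O(\sqrt{\log n})$ in randomized polynomial time, with non-adaptive value queries.
\end{corollary}
\begin{proof}
Let $i(C)$ be the element of $C$ with the smallest $z_i$, with ties broken by index. For $C\sim\mathcal D_x$,
\[
\E h(C)=\E\bigl[h(\emptyset)\mathbf 1_{C=\emptyset}\bigr]+\sum_{i:\,z_i>0}\E\bigl[z_ih(C)\mathbf 1_{i(C)=i}\bigm|i\in C\bigr].
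\]
Lemma~\ref{lem:complete}, applied to a point mass with $R=1$, gives $z_{i(C)}h(C)\le f^+(x)$ and $h(\emptyset)\le2f^+(x)$. So each term is the mean of a variable in $[0,2f^+(x)]$, while the sum is $\Omega(f^+(x)/\log n)$. By Hoeffding's inequality, polynomially many samples estimate the sum within relative error $1/n$. The conditional laws are explicit one-parameter mixtures of product distributions, and it suffices to sample them to inverse polynomial accuracy in total variation.
\qed\end{proof}

\subsection{Cutting planes}

Theorem~\ref{thm:coupling} bounds the closure at one point. To optimize over $x$ we need cuts. We obtain them from a chain of sets that grows on the two sides alternately.

\begin{theorem}\label{thm:cuts}
Let $R=24\log_2n+76$. Given $f\in\mathcal S_+$ and rational $x$, one can compute in polynomial time, with $O(n^2)$ value queries, a random affine function $\ell$ that is always a cut and satisfies
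\[
\E\,\ell(x)\le R\,\E_{\mathcal D'_x}f\le Rf^+(x).
\]
Here $\mathcal D'_x$ is an efficiently samplable coupling of $x$ that does not depend on $f$. Each coefficient of $\ell$ is a signed sum of $O(n^2)$ values of $f$.
\end{theorem}
\begin{proof}
We bound $h(O)$ by an affine function of $\mathbf 1_O$ with non-negative coefficients, and evaluate it at $z$. An element with $z_i=0$ receives the coefficient $f(\emptyset)+\sum_jf(\{j\})\ge\max f$. This handles every $O$ containing it at no cost, so assume $z>0$.

\emph{The chain.} Draw independent uniform $\xi_i\in(0,1]$. Let $y_i(t)=\min(1,tz_i)$ if $tz_i\ge1/n$, and $y_i(t)=0$ otherwise. Let $G(t)=\{i:\xi_i\le y_i(t)\}$, and for $g\ge0$ put
\[
C_{2g}=G(2^g),\qquad C_{2g+1}=G(2^g)\cup\bigl(G(2^{g+1})\cap L\bigr).
\]
The chain increases to $V$. Step $k$, from $C_k$ to $C_{k+1}$, moves one side $\Sigma_k$ from scale $t_k=2^{\lfloor k/2\rfloor}$ to scale $2t_k$. Call the step \emph{proper} if $C_{k+1}\ne C_k$. At most $n$ steps are proper.

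Order each side by non-increasing $z_j$, and let $\Pi_j$ be the set of predecessors of $j$ in its side. The set $W_k=\{j\in\Sigma_k:t_kz_j\ge1/n\}$ is an initial segment of $\Sigma_k$. For $j\in W_k$ put
\[
p_{k,j}=h(j\mid C_k)_+-h(j\mid C_{k+1}\cup\Pi_j).
\]
This is non-negative, trivially if $j\in C_{k+1}$ and by (P1) otherwise.

\emph{Validity.} Let $k(i)$ be the least $k$ with $t_kz_i\ge1/n$. Fix $O$ and let $k_0=\max_{i\in O}k(i)$, or $k_0=0$ if $O=\emptyset$. For $k\ge k_0$, the set $D=O\cap\Sigma_k$ lies in $W_k$. By (P2),
\[
h(O\setminus D\mid C_k\cup D)\le h(O\setminus D\mid C_{k+1}\cup D).
\]
Together with (P1), this gives
\[
h(O\mid C_k)-h(O\mid C_{k+1})\le h(D\mid C_k)-h(D\mid C_{k+1})\le\sum_{j\in D}p_{k,j}.
\]
Sum over the proper steps $k\ge k_0$, use $h(O\mid V)=0$, and add non-negative terms:
\begin{equation}\label{eq:chain}
h(O\cup C_{k_0})\le h(C_0)+\sum_{i\in O:\,k(i)>0}h(C_{k(i)})+\sum_{k\text{ proper}}\ \sum_{j\in O\cap W_k}p_{k,j}.
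\end{equation}
By Lemma~\ref{lem:I}, $I(A,B)\le h(O\cup C_{k_0})+h(\emptyset)$. So \eqref{eq:split} gives
\[
h(O)\le h(A)+h(B)+h(O\cup C_{k_0}).
\]

It remains to bound $h(A)$ and $h(B)$, for which we use disjoint samples in the spirit of \cite{fmv}. The sets $Y^1=\{i\in L:\xi_i\le z_i\}$ and $Y^2=\{i\in L:\xi_i>1-z_i\}$ are disjoint. By (P1) and $h\ge0$,
\begin{equation}\label{eq:oneside}
h(A)\le\sum_{a=1,2}h(A\cup Y^a)\le\sum_{a=1,2}\Bigl(h(Y^a)+\sum_{j\in A}h(j\mid Y^a)_+\Bigr).
\end{equation}
The same holds for $B$ with sets $Z^1,Z^2\subseteq U$. Let $\ell$ be the sum of these two bounds and the right side of \eqref{eq:chain}. It is a cut.

\emph{Value.} If $C$ contains each $j$ independently with probability $y_j$, then for either side $\Sigma$,
\begin{equation}\label{eq:marg}
\sum_{j\in\Sigma}y_j\,\E h(j\mid C)_+\le\E\sum_{j\in C\cap\Sigma}h(j\mid C\setminus j)_+\le\E h(C).
\end{equation}
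Indeed, if $D$ indexes the positive terms of the middle sum, then by (P1) that sum is at most $h(C)-h(C\setminus D)$. Hence the bound \eqref{eq:oneside} has expected value at most $4\E h(Y^1)$ at $z$.

Each $j\in W_k$ lies in $C_k$ either with probability $t_kz_j$ or surely. In the second case its marginal is zero. So \eqref{eq:marg} gives
\[
\sum_{j\in W_k}z_j\,\E h(j\mid C_k)_+\le\E h(C_k)/t_k .
\]
The level sets of $z$ in $W_k$ are initial segments, and elements with $z_j\ge1/t_k$ lie in $C_{k+1}$. As for the Lov\'asz extension \cite{lovasz}, telescoping gives
\[
\sum_{j\in W_k}z_jh(j\mid C_{k+1}\cup\Pi_j)=\int_0^{1/t_k}h\bigl(\{j\in W_k:z_j>\theta\}\bigm|C_{k+1}\bigr)\,d\theta ,
\]
which is at least $-h(C_{k+1})/t_k\ge-2h(C_{k+1})/t_{k+1}$. Finally, $k(i)>0$ implies $z_i<2/(nt_{k(i)})$. So the first sum in \eqref{eq:chain} contributes at most $2\sum_kh(C_k)/t_k$.

Altogether $\E\,\ell(x)\le\int h\,d\nu$ for
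\[
\nu=4\law(Y^1)+4\law(Z^1)+6\sum_{k\ge0}\law(C_k)/t_k .
\]
Its mass is $32$, and $\nu_i\le4z_i+24\sum_{g\ge1}2^{-g}y_i(2^g)\le Rz_i$. Apply Lemma~\ref{lem:complete}.
\qed\end{proof}

\begin{corollary}\label{cor:lp}
Let $P\subseteq[0,1]^V$ be a nonempty polytope with a separation oracle, let $f\in\mathcal S_+$, and let $m$ be linear. Suppose that the inequalities defining $P$, the values of $f$ and the coefficients of $m$ are rational of polynomial length. For $\delta>0$, in time polynomial in $n$ and $\log(1/\delta)$, one finds with probability at least $1-\delta$ a point $x\in P$ with
\[
\E_{S\sim\mathcal D'_x}\bigl[f(S)+m(\mathbf 1_S)\bigr]\ \ge\ \max_{y\in P}\Bigl(\frac{f^+(y)}{\Lambda}+m(y)\Bigr)-\delta,
\]
where $\Lambda=\lceil2R\rceil=O(\log n)$.
\end{corollary}
\begin{proof}
Cuts are non-negative on the cube. By Markov's inequality, the best of $r$ draws from Theorem~\ref{thm:cuts} has $\ell(x)\le\Lambda\,\E_{\mathcal D'_x}f$ with probability at least $1-2^{-r}$.

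For a rational target $v$, let $P_v$ consist of all $y\in P$ with $\ell(y)/\Lambda+m(y)\ge v$ for every cut $\ell$ that the theorem can produce. Its inequalities have polynomial length. For such a polytope, the ellipsoid method finds a point or certifies emptiness in polynomial time, given a separation oracle \cite{gls}. Answer a query $x\notin P$ with the oracle for $P$. For $x\in P$ draw a cut as above, and return its inequality if $x$ violates it. Otherwise stop, since then $\E_{\mathcal D'_x}f+m(x)\ge v$. Treat a point found by the method as one more query.

All answers before stopping are valid for $P_v$. A run that never stops in this way therefore certifies $P_v=\emptyset$, which implies that $v$ exceeds the stated maximum. Binary search on $v$ and a union bound over the draws complete the proof.
\qed\end{proof}

Taking $m=0$ gives the fourth row of Figure~\ref{fig:main}, and taking $P=[0,1]^V$ gives the fifth.

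\section{Lower bounds}\label{sec:lower}

The hard function hides a matching between blocks of $L$ and blocks of $U$. A directed matching also underlies Vondr\'ak's lower bound for matroid bases \cite{vondrak}, and hiding sets behind a truncation follows \cite{sf}. We pass the matching through a function shaped like mutual information, so that its effect accumulates over logarithmically many scales.

\begin{definition}[Hard pair]\label{def:hard}
Let $n$ be large, $\eta=\lceil\ln n\rceil^{-2}$, $\lambda=1-\eta$ and $1\le T\le n$. Split each of two disjoint sets $L$ and $U$ into $N\ge3$ blocks $L_c$ and $U_c$ of size $k$. Any further elements are dummies. Let $x=1/N$ on $L$ and $x=1-1/N$ on $U$. For a set $C$ put
\[
a_c=\frac{|C\cap L_c|}k,\qquad b_c=\frac{|C\cap U_c|}k,\qquad s=\frac{|C\cap L|}k,\qquad t=\frac{|C\cap U|}k .
\]
Define
\begin{gather*}
\phi(u)=\int_0^u\bigl(\ln(T/v)\bigr)_+\,dv,\\
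\omega(a,b)=a+b-ab-\eta^2+(\eta-a)_+(\eta-b)_+,\\
h_1(C)=\frac{\phi(\lambda s)+\phi(\lambda t)}{\lambda^2}-\phi\Bigl(\sum_c\omega(a_c,b_c)\Bigr).
\end{gather*}
Define $h_0$ in the same way with $\lambda(a+b)$ in place of $\omega(a,b)$. It does not depend on the blocks. Let $f_j(S)=h_j(U\triangle S)$ for $j=0,1$.
\end{definition}

\begin{proposition}\label{prop:hard}
The hard pair has the following properties.
\begin{itemize}
\item[(a)] $f_0,f_1\in\mathcal S_+$.
\item[(b)] $h_1(C)=h_0(C)$, unless $\lambda\max(s,t)<T$ and some $a_c$ or $b_c$ exceeds $\eta$.
\item[(c)] $f_1^+(x)\ge\ln T$.
\item[(d)] $f_0$ has a cut $\ell_0$ with $\ell_0(x)=\ln4+O(1/\log n)$.
\end{itemize}
In particular, $f_1^+(x)/\ell_0(x)\ge\log_4T-O(1)$.
\end{proposition}
\begin{proof}
(a) The function $\omega$ is symmetric, and its partial derivative is
\[
\omega_a=1-\max(b,\ \eta\mathbf 1_{a<\eta}).
\]
This lies in $[0,1]$, is non-decreasing in $a$, and is non-increasing in $b$. Also $\omega(0,0)=0$ and $\omega(a,0)=a-\eta\min(a,\eta)\ge\lambda a$. We use only these properties, which $\lambda(a+b)$ shares. They imply that $u=\sum_c\omega(a_c,b_c)$ satisfies $\lambda\max(s,t)\le u\le s+t$.

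The function $\phi$ is concave and non-decreasing with $\phi(0)=0$. Hence $\lambda^{-2}\phi(\lambda s)\ge\phi(s)$ and $\phi(u)\le\phi(s)+\phi(t)$, so $h_1\ge0$.

Regard $h_1$ as a function of real $a_c,b_c\in[0,1]$. The marginal of an element of $L_c$ is the integral, over an interval of length $1/k$, of
\begin{equation}\label{eq:partial}
\partial h_1/\partial a_c=\lambda^{-1}\phi'(\lambda s)-\phi'(u)\,\omega_a(a_c,b_c).
\end{equation}
When any $b_{c'}$ increases, neither of the non-negative factors $\phi'(u)$ and $\omega_a$ increases. This gives (P2).

Now increase any $a_{c'}$, allowing $c'=c$. Then $\omega_a$ does not decrease, and $u$ grows at rate at most $1$. The function $|\phi''(v)|=\mathbf 1_{v<T}/v$ is non-increasing and $u\ge\lambda s$. So $\phi'(u)\omega_a$ falls at rate at most $|\phi''(\lambda s)|$, which is exactly the rate at which the first term of \eqref{eq:partial} falls. This gives (P1). Elements of $U$ are symmetric.

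(b) The function $\phi$ is constant on $[T,\infty)$, and $\omega=\lambda(a+b)$ on $[0,\eta]^2$.

(c) Flipping $L_c\cup U_c$ for a uniform $c$ is a coupling. For this set $s=t=1$ and $u\le1$, so $h_1\ge2\phi(1)-\phi(1)=\ln(eT)$.

(d) For $p,q\ge0$,
\begin{align*}
\phi(p)+\phi(q)-\phi(p+q)&\le\int_0^p\!\!\int_0^q\frac{dv\,dv'}{v+v'}\\
&=p\ln\frac{p+q}p+q\ln\frac{p+q}q\le(p+q)\ln2 .
\end{align*}
Also $\lambda^{-2}-1\le3\eta$ and $\phi(s)\le(1+s)\phi(1)$. Therefore
\[
h_0\le(s+t)\ln2+3\eta\ln(eT)\,(2+s+t).
\]
The right side is affine, and $s=t=1$ at $x$.
\qed\end{proof}

\subsection{Value queries}

\begin{theorem}\label{thm:query}
Suppose that a randomized algorithm makes at most $Q\ge2$ value queries and, for some $\gamma\ge1$, performs one of the following tasks for all $f\in\mathcal S_+$.
\begin{itemize}
\item[(i)] It approximates the closure within $\gamma$.
\item[(ii)] Given $x$, it samples $S$ from a coupling of $x$ with $\E f(S)\ge f^+(x)/\gamma$.
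\item[(iii)] Given a modular $m$, it returns $S$ with $\E[f(S)+m(S)]\ge f(O)/\gamma+m(O)$ for all $O$.
\end{itemize}
Then $\gamma\ge\log_4(n/\log Q)-O(\log\log n)$.
\end{theorem}
\begin{proof}
Take $k=\lceil\eta^{-1}\log_2(Qn^4)\rceil$, $N=\lfloor n/(2k)\rfloor$ and $T=\eta N/12$. If $T<1$, the claim is vacuous. Otherwise it suffices to show $\gamma\ge\log_4T-O(1)$.

Choose the blocks uniformly at random, and fix $C$ with $\lambda\max(s,t)<T$. Its intersection with a block has hypergeometric size with mean at most $\eta k/6$. By the Chernoff bound, this size exceeds $\eta k$ with probability at most $2^{-\eta k}$. So by Proposition~\ref{prop:hard}(b), the functions $f_0$ and $f_1$ differ on any fixed set with probability at most $n2^{-\eta k}$.

Run the algorithm on both functions with the same coins. The run on $f_0$ is independent of the blocks. Except with probability $(Q+1)n2^{-\eta k}\le2n^{-3}$, the runs coincide, and any set returned has the same value under both functions. For (i), Proposition~\ref{prop:hard} now gives the bound.

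For (ii) and (iii), note that $f_1\le n$ and $\ell_0\ge f_0\ge0$. Hence for some choice of the blocks, the output on $f_1$ satisfies
\[
\E[f_1(S)-\ell_0(\mathbf 1_S)]\le2n^{-2}.
\]
In (ii), the left side is at least $f_1^+(x)/\gamma-\ell_0(x)$. In (iii), take $m(S)=\ell_0(0)-\ell_0(\mathbf 1_S)$ and average the guarantee over $O$ from an optimal coupling of $x$. This gives the same lower bound. In both cases $\gamma\ge\ln T/(\ell_0(x)+2n^{-2})$.
\qed\end{proof}

A coupling that does not depend on $f$ needs no queries. Case (ii) thus shows that the factor in Theorem~\ref{thm:coupling} is optimal up to lower order terms.

\subsection{Circuits}

Following Dobzinski and Vondr\'ak \cite{dv}, we now let the blocks encode the solution of a hard problem. To preserve the leading constant we use Parvaresh--Vardy codes \cite{pv}, with the interpolation argument of \cite{guv}.

\begin{theorem}\label{thm:np}
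Fix $\varepsilon>0$. Unless $\mathrm{NP}=\mathrm{RP}$, no randomized polynomial time algorithm approximates the closure within $(1-\varepsilon)\log_4n$ for all large $n$ when $f\in\mathcal S_+$ is given by a Boolean circuit.
\end{theorem}
\begin{proof}
By \cite{vv}, it suffices to decide satisfiability of formulas that have at most one satisfying assignment. Pad such a formula so that its number $d$ of variables is at least its length. Fix a large integer $r$, a prime $q\in[d^r,2d^r]$, and an irreducible $E\in\mathbb F_q[Y]$ of degree $d$. Let $L$ and $U$ be copies of $\mathbb F_q\times\mathbb F_q^r$, so that $k=q$, $N=q^r$ and $n=2q^{r+1}$. Put
\[
a=\lfloor\eta q/2\rfloor,\qquad b=\lfloor\eta q/(2dr)\rfloor,\qquad T=\lambda ab^r/q=n^{\frac{r-1}{r+1}-o(1)} .
\]
Read an assignment as the coefficients of a polynomial $\pi$ of degree less than $d$, and let $\pi_j=\pi^{b^j}\bmod E$. The blocks of $\pi$, on either side, are
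\[
\bigl\{\bigl(y,\ (\pi_0(y),\dots,\pi_{r-1}(y))+c\bigr):y\in\mathbb F_q\bigr\},\qquad c\in\mathbb F_q^r .
\]

\emph{Decoding.} Let $X$ consist of fewer than $ab^r$ points of one side. We can list in polynomial time all $\pi$ having a block with more than $\eta q$ points in $X$, as follows. For each $c$, solve a linear system to find a nonzero polynomial $G(Y,Y_0,\dots,Y_{r-1})$ that vanishes on $X-(0,c)$ and has degree less than $a$ in $Y$ and less than $b$ in each $Y_j$. Since $E$ has no roots in $\mathbb F_q$, we may divide out all factors $E(Y)$.

If block $c$ of $\pi$ has more than $\eta q$ points in $X$, then $G(Y,\pi_0,\dots,\pi_{r-1})$ is zero, because its degree is less than $a+rbd\le\eta q$. So $\pi$ is a root of $G(Y,Z,Z^b,\dots,Z^{b^{r-1}})$, viewed as a polynomial in $Z$ over the field $\mathbb F_q[Y]/E$. Distinct monomials in the $Y_j$ give distinct powers of $Z$, so this polynomial is nonzero. Its degree is less than $b^r$, and its roots can be found in time polynomial in $n$ by Berlekamp's algorithm.

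\emph{The circuit.} Given $S$, let $C=U\triangle S$. If $\lambda\max(s,t)\ge T$, return $h_0(C)$. Otherwise each side of $C$ has fewer than $ab^r$ points, so decode both. If a satisfying assignment is listed, return $h_1(C)$ for its blocks. If not, return $h_0(C)$.

For an unsatisfiable formula this computes $f_0$. For a uniquely satisfiable formula it computes $f_1$, by Proposition~\ref{prop:hard}(b). To obtain rational outputs, approximate each value from above within $n^{-5}$ and add $n^{-5}|S|(n-|S|)$. The added term has second differences $-2n^{-5}$, so the result is in $\mathcal S_+$. The closure changes by at most $n^{-3}$.

The closures in the two cases therefore differ by a factor of at least $\log_4T-O(1)$. This exceeds $(1-\varepsilon)\log_4n$ for large $r$ and $d$.
\qed\end{proof}

\section{Discussion and Conclusions}

The convex closure of a submodular function is attained by a fixed coupling, the one that defines the Lov\'asz extension. We have shown that non-positive supermodular functions also admit a fixed coupling, at the price of a factor $(1+o(1))\log_4n$, and that efficient access to the function cannot reduce this price. Without monotonicity, $\log_4n$ thus plays the role that $e/(e-1)$ plays for increasing functions. The lower bounds apply in particular to every tractable convex extension, which confirms the conflict between tightness and tractability suggested in \cite{blaschko}.

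Our results have two limits. The leading constant is determined for evaluation and sampling, but for optimization we determine only the order $\Theta(\log n)$. Also, the extension $x\mapsto\E_{\mathcal D_x}f$ is not claimed to be concave, and Corollary~\ref{cor:lp} generates its cuts for a given polytope. We therefore do not obtain a single tractable convex extension that is this tight on the whole cube.

\end{document}
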